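\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Illustration}

\begin{document}

\begin{center}
{\LARGE\bfseries Test-wise deletion and weighting for causal\\[2mm]
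discovery with self-masking variables:\\[2mm]
an exact graphical criterion}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

{\large\bfseries ABSTRACT}

The PC-algorithm can be applied to incomplete data by dropping, for each test, the records that lack a variable of that test. Witte, Foraita and Didelez gave a condition for this procedure to recover the true CPDAG, assuming faithful observability. We ask when the CPDAG can be recovered by any robust method, meaning one that keeps the true edges when the data are close to missing completely at random. The missingness graph is unknown, and variables may cause their own missingness jointly with other causes. For categorical data and missingness graphs without a certain feedback pattern, the answer is one forbidden configuration, which we call a trap. If there is no trap, PC with a fixed family of weighted tests recovers the CPDAG for almost all parameters, even when the full-data distribution is not identified. If there is a trap and self-masking variables have at least three categories, every robust method fails on an open set of parameters. Faithful observability is not needed. We also show that the earlier condition is not necessary for test-wise deletion, contrary to its original statement, and give a corrected version for arbitrary missingness graphs.

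\textbf{Keywords:} causal search, inverse probability weighting, missing not at random, PC-algorithm, self-masking

\section{Introduction}

Constraint-based causal discovery reconstructs a graph from conditional independencies \citep{SGS}. When values are missing, a simple way to test these independencies is \emph{test-wise deletion} \citep{Strobl,Tu}. Its drawback is that selecting records can induce dependencies, and hence false edges. The problem is hardest for \emph{self-masking} variables, such as income or body weight, whose own value affects whether they are reported.

\citet[Proposition~2]{Witte} state that, under faithfulness and faithful observability, PC with test-wise deletion recovers the true completed partially directed acyclic graph (CPDAG) if and only if an \emph{admissible separator condition} holds. Other results restrict the missingness mechanism. \citet{Tu} trace false edges to common children of their endpoints. They remove these edges by corrections that require the absence of self-masking and of edges between response indicators. \citet{Qiao} admit self-masking variables whose missingness has no further cause. \citet{Dai} show that test-wise deletion is exact if each indicator depends only on its own variable, and examine its errors otherwise. \citet{Gain} use inverse probability weights, based on a known missingness graph or on a search over such graphs. \citet{Robinson} give an imputation-based test, whose behaviour under self-masking they assess empirically. To our knowledge, it has not been determined which false edges are a weakness of a particular method and which are unavoidable.

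In this paper, we settle this question for a large class of missingness graphs (Theorem~\ref{thm:main}). The class allows self-masking with further causes and edges between indicators. It contains all graphs in which the variables and their missingness follow a common time order, as in a cohort study. The criterion is purely graphical and can be checked in polynomial time. One algorithm, which does not know the missingness graph, succeeds whenever the criterion holds. When it does not hold, no robust method succeeds, even one designed for the true graph.

\subsection{Motivating example}
\label{sec:example}

Suppose that household income \(Z\) affects sleep \(X\) and physical activity \(Y\), both of which affect weight category \(J\):
\[X\leftarrow Z\rightarrow Y,\qquad X\rightarrow J\leftarrow Y.\]
The variables \(Z\) and \(J\) are incomplete. The response indicator \(R_J\) depends on \(J\), \(X\) and \(Y\), and \(R_Z\) depends on \(J\). The only set separating \(X\) and \(Y\) is \(\{Z\}\). Test-wise deletion conditions on \(R_Z\), a descendant of the collider \(J\), and so leaves a false edge \(X-Y\). Weighting for \(R_Z\) requires \(J\) to be observed, and conditioning on \(R_J\) has the same effect.

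Nor can the full-data distribution be reconstructed. The probabilities \(\Prob(J=j,R_J=0\mid x,y)\) enter the observed data only through two linear combinations for each \((x,y)\), so they are not identified if \(J\) has three categories. Nevertheless,
\[
\frac{p(z,x,y,j,R_Z=1,R_J=1)}{\Prob(R_Z=1\mid j,R_J=1)\,\Prob(R_J=1\mid x,y)}
=p(z)\,p(x\mid z)\,p(y\mid z)\,p(j\mid x,y,R_J=1).
\]
The left-hand side is observable. The right-hand side differs from the full-data distribution, but it factorises according to the true graph. This is all that causal discovery requires.

\subsection{Outline}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:twd} treats unweighted test-wise deletion in arbitrary missingness graphs. Section~\ref{sec:main} introduces the weighted tests and states the main result, and Section~\ref{sec:conclusions} discusses its limitations. The proofs are in the appendices.

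\section{Background on causal discovery and missingness graphs}
\label{sec:background}

\textbf{Missingness graphs.} Let \(\V\) be a finite set of categorical variables with at least two categories each. Every variable \(K\) in a subset \(\V^*\) is incomplete and has a response indicator \(R_K\), equal to 1 if \(K\) is observed and 0 otherwise. For \(\bS\subseteq\V\), let \(\mathbf{R}(\bS)\) be the set of indicators of \(\bS\cap\V^*\) and \(R^{\bS}\) their product. We abbreviate \(\{X,Y\}\cup\Z\) as \(XY\Z\).

A \emph{missingness DAG} \(\D\) is a directed acyclic graph on \(\V\cup\mathbf{R}(\V)\) with no edge from an indicator to a variable \citep{Mohan}. Its subgraph on \(\V\) is \(\G\), and our target is the CPDAG of \(\G\). The variable \(K\) is \emph{self-masking} if \(K\rightarrow R_K\). The sets \(\pa(\cdot)\) and \(\an(\cdot)\) of parents and ancestors are taken \emph{after removing all edges between indicators}. Every node is its own ancestor, and \(\adj(\cdot)\) refers to \(\G\).

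\textbf{Distributions.} Let \(\Theta\) be the set of all strictly positive conditional probability tables for \(\D\). `Almost all' refers to Lebesgue measure on \(\Theta\). The \emph{observed-data law} is the joint distribution of the indicators and the observed values, and \(\mathcal{O}\) is the set of all strictly positive observed-data laws. An \emph{MCAR version} (missing completely at random) of a positive distribution \(q\) is a law in \(\mathcal{O}\) that arises when \(\V\sim q\) and \(\mathbf{R}(\V)\) is independent of \(\V\).

\textbf{Standard facts.} In a distribution that factorises according to a DAG, d-separation implies conditional independence. Moreover, \(\Z\) d-separates \(X\) and \(Y\) if and only if it separates them in the moral graph of the ancestors of \(XY\Z\) \citep{Lauritzen90}. For almost all tables, the distribution is \emph{faithful}, i.e.\ it has no other conditional independencies \citep{MeekB}.

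The skeleton phase of PC starts from the complete graph. For \(l=0,1,2,\dots\), it deletes \(X-Y\) if an independence is reported given \(l\) current neighbours of \(X\), or of \(Y\). The separating sets are then used to orient v-structures. If the skeleton and the v-structures are correct, the rules of \citet{MeekA} yield the CPDAG. `Oracle' means that all tests are evaluated at the true observed-data law.

\section{Test-wise deletion without faithful observability}
\label{sec:twd}

Test-wise deletion checks \(X\ind Y\mid(\Z,R^{XY\Z}=1)\). \emph{Faithful observability} requires this statement to be equivalent to \(X\ind Y\mid(\Z,R^{XY\Z}=0)\). The \emph{admissible separator condition} of \citet{Witte} requires, for every non-adjacent pair \(X,Y\), a subset \(\Z\) of \(\adj(X)\) or of \(\adj(Y)\) such that \(X\ind Y\mid\Z\) and
\[R^{XY\Z}\ind X\mid(Y,\Z)\quad\text{or}\quad R^{XY\Z}\ind Y\mid(X,\Z).\]
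Both requirements already fail in harmless situations.

\begin{example}
Let \(\V=\{X,Y\}\), with \(X\rightarrow R_X\) and \(Y\rightarrow R_Y\) as the only edges and non-constant response probabilities \(a(x)\) and \(b(y)\). Then \(X\ind Y\mid R^{XY}=1\), so test-wise deletion succeeds. The \(2\times2\) minors of \(1-a(x)b(y)\) equal \(-(a(x)-a(x'))(b(y)-b(y'))\), so \(X\) and \(Y\) are dependent given \(R^{XY}=0\). Hence faithful observability fails. So does the admissible separator condition, as \(a(x)b(y)\) depends on both arguments.
\end{example}

We call \(\Z\) a \emph{deletion separator} for \((X,Y)\) if \(\Z\cup\mathbf{R}(XY\Z)\) d-separates \(X\) and \(Y\) in \(\D\).

\begin{proposition}
\label{prop:twd}
Let \(\D\) be any missingness DAG. For almost all \(\theta\in\Theta\), test-wise deletion reports an independence exactly for the deletion separators, and the following are equivalent:

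(i) Every non-adjacent pair \(X,Y\) has a deletion separator within \(\adj(X)\) or within \(\adj(Y)\).

(ii) The skeleton phase of oracle test-wise-deletion PC returns the true skeleton from every starting graph that contains this skeleton.

In that case, oracle test-wise-deletion PC recovers the CPDAG.
\end{proposition}

By contraction and weak union, an admissible separator satisfies \(X\ind Y\mid(\Z,R^{XY\Z})\). For almost all \(\theta\), the admissible separator condition therefore implies (i).

The reference to all starting graphs in (ii) is essential. The necessity proof of \citet{Witte} takes the conditioning sets of PC to consist of true neighbours, but PC also uses false neighbours that it has not yet removed. The next illustration shows that the `only if' part of their proposition, as stated in the preprint, does not hold.

\begin{example}
\label{ex:counter}
Let \(\G\) have the edges \(Y\rightarrow W\rightarrow X\), \(Y\rightarrow C\leftarrow B\) and \(Y\leftarrow P_i\rightarrow B\) for \(i=1,\dots,4\). Let \(W\) be the only incomplete variable, with \(\pa(R_W)=\{X,B,C\}\). For almost all \(\theta\), faithfulness and faithful observability hold, the admissible separator condition fails, and oracle test-wise-deletion PC recovers the CPDAG. This is verified in Appendix~\ref{app:dep}.
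\end{example}

\section{When the CPDAG can be recovered}
\label{sec:main}

\subsection{Weighted tests}

Let \(m=|\V^*|\). We define scores and weights recursively. A \emph{weight} is a product of at most \(m\) reciprocals of scores, the empty product being 1. A \emph{score} with arguments \(\bP\) is a weighted response rate
\begin{equation}
\label{eq:score}
s(\mathbf{p})=\frac{\E[\,w\,R^{\bS}R^{\Gamma}\,1\{\bP=\mathbf{p}\}]}{\E[\,w\,R^{\bS}\,1\{\bP=\mathbf{p}\}]},
\end{equation}
where \(w\) is a weight, \(\bS\subseteq\V\) contains \(\bP\) and the arguments of \(w\), and \(\Gamma\subseteq\V^*\setminus\bS\). Scores may be nested to depth at most \(m\), so there are finitely many formulas. All of them involve only observed data.

A \emph{weighted test} of \(X\ind Y\mid\Z\) consists of a weight \(w\) and a set \(\bS\) containing \(XY\Z\) and the arguments of \(w\). It \emph{accepts} if, for every \(\mathbf{z}\), all \(2\times2\) minors of the matrix
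\[\big(\E[\,w\,R^{\bS}\,1\{X=x,Y=y,\Z=\mathbf{z}\}]\big)_{x,y}\]
vanish. Test-wise deletion is the case \(w=1\), \(\bS=XY\Z\).

\emph{Weighted PC} is PC with an independence reported whenever at least one weighted test accepts. It does not use \(\D\). Most of its weights are misspecified, but for almost all parameters a misspecified weight cannot produce a false independence (Lemma~\ref{lem:sound}). In particular, weighted PC succeeds for almost all \(\theta\) under condition (i) of Proposition~\ref{prop:twd}, in any missingness DAG.

We compare weighted PC with all methods that meet the following requirement.

\begin{definition}[Robust method]
A \emph{method} is any map from \(\mathcal{O}\) to graphs on \(\V\). It is \emph{robust} if the following holds whenever \(q\) is positive and faithful to a DAG in which \(X\) and \(Y\) are adjacent: every MCAR version of \(q\) has a neighbourhood in \(\mathcal{O}\) on which the method joins \(X\) and \(Y\).
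\end{definition}

In words, an arbitrarily small departure from faithful MCAR data must not cause the loss of a true edge. A robust method need not be constraint-based, and it may be tailored to \(\D\).

\subsection{Traps and feedback}

\begin{definition}[Trap]
A \emph{trap} \((X,Y,K)\) consists of two non-adjacent variables \(X,Y\) and a self-masking variable \(K\) such that

(a) either \(K=X\), or \(X-K-Y\) is a path in \(\G\) on which \(K\) is a non-collider, and

(b) \(X\) and \(Y\) have a common child in \(\an(R_K)\), possibly \(R_K\) itself.
\end{definition}

The smallest trap is \(X\rightarrow R_X\leftarrow Y\), which \citet{Tu} and \citet[Figure~3]{Witte} noted as a problem for their algorithms. The graph in Section~\ref{sec:example} has no trap, because \(J\) is a collider between \(X\) and \(Y\).

Our second notion describes when the weights would have to be computed in a circle. Form \(\G^+\) from \(\G\) by adding \(L\rightarrow K\) whenever \(K\) is self-masking and \(L\in\pa(R_K)\setminus\{K\}\). The strongly connected components of \(\G^+\) are called \emph{blocks}. For a block \(\Q\), let \(\bP(\Q)\) be the set of its \(\G^+\)-parents outside \(\Q\). We partition \(\V^*\) into \emph{groups}, each with a set of \emph{predictors}:
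\begin{itemize}
\item A variable \(K\) that is not self-masking forms a group of its own, with predictors \(\pa(R_K)\).
\item The self-masking variables of a block \(\Q\), if any, form one group, with predictors \(\bP(\Q)\).
\end{itemize}
A group \(\Gamma\) \emph{needs} a different group \(\Gamma'\) if \(\Gamma'\) contains a predictor of \(\Gamma\), or if \(\D\) has an edge from \(\mathbf{R}(\Gamma')\) to \(\mathbf{R}(\Gamma)\). Form \(\D^+\) from \(\D\) by adding \(R_K\rightarrow K\) for every self-masking \(K\). Then \(\Gamma'\) is \emph{downstream} of \(\Gamma\) if \(\Gamma'=\Gamma\) or \(\D^+\) has a directed path from \(\mathbf{R}(\Gamma)\) to \(\mathbf{R}(\Gamma')\).

\begin{definition}[Feedback]
\(\D\) has \emph{feedback} if there are groups \(\Gamma_0,\Gamma_1,\dots,\Gamma_r=\Gamma_0\), \(r\ge2\), all downstream of \(\Gamma_0\), such that each needs the next.
\end{definition}

\subsection{The main result}

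\begin{theorem}
\label{thm:main}
Let \(\D\) be a missingness DAG without feedback, in which every self-masking variable has at least three categories. Then the following are equivalent:

(i) \(\D\) contains no trap.

(ii) Oracle weighted PC recovers the CPDAG for almost all \(\theta\in\Theta\).

(iii) Some robust method recovers the skeleton of \(\G\) for almost all \(\theta\in\Theta\).

If \((X,Y,K)\) is a trap, then, with or without feedback, every robust method returns the false edge \(X-Y\) on a non-empty open subset of \(\Theta\), and weighted PC does so for almost all \(\theta\).
\end{theorem}

The implication from (i) to (ii) also holds for binary variables. It rests on a single weight that makes the complete cases factorise according to \(\G\) (Appendix~\ref{app:indep}). For the converse, we show that a trap can reproduce exactly the observed-data law of MCAR data from a DAG containing the false edge (Appendix~\ref{app:traps}).

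Feedback need not be checked in the following common settings.

\begin{corollary}
\label{cor:classes}
Let every self-masking variable have at least three categories. The equivalence in Theorem~\ref{thm:main} holds in each of the following cases.

(a) There are no edges between indicators, and self-masking variables are parents only of indicators of self-masking variables, besides being parents of arbitrary variables.

(b) There are no edges between indicators, and every indicator with a parent belongs to a self-masking variable. Here the theorem also holds with ordinary test-wise-deletion PC in place of weighted PC.

(c) The variables can be ordered so that, for every \(K\), each edge into \(K\) or \(R_K\) comes from \(K\), an earlier variable or the indicator of an earlier variable. Here (i) says that \(\pa(R_K)\subseteq\{K\}\cup\pa(K)\) for every self-masking \(K\).
\end{corollary}

Case (a) contains the missingness graphs of \citet{Tu}, which have no traps. It also allows any mixture of self-masking indicators and indicators driven by fully observed variables. Case (b) contains the dropout graphs of \citet{Dai}, and allows any further variables as causes of a self-masking indicator. It shows that test-wise deletion is then optimal: where it fails, no robust imputation or weighting scheme can repair it.

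The graphs of \citet{Qiao} have no traps, but may have feedback. The following one shows that this assumption cannot simply be dropped.

\begin{example}
\label{ex:feedback}
Let \(X\rightarrow J\leftarrow Y\), \(J\rightarrow R_J\) and \(J\rightarrow R_X\), where \(X\) and \(Y\) are binary and \(J\) has four categories. There is no trap, but the groups \(\{J\}\) and \(\{X\}\) produce feedback. Weighted PC returns the false edge \(X-Y\) for almost all \(\theta\); see Appendix~\ref{app:traps}.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

In the absence of feedback, traps are the only obstacle to robust recovery of the CPDAG. Recovery requires neither faithful observability, nor knowledge of the missingness graph, nor identification of the full-data distribution.

Some questions remain open. For graphs with feedback, we have a necessary condition (no trap) and a sufficient one (Proposition~\ref{prop:twd}), but no exact criterion. We have not determined which traps are fatal when the self-masking variable is binary. The lower bound also says nothing about methods that are not robust. For example, shadow-variable methods \citep{Miao} rely on rank conditions that can fail arbitrarily close to MCAR data, and they may succeed in the presence of a trap.

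Finally, our results concern categorical data and oracle tests, and the family of weighted tests is very large. Any subfamily containing the weight from Appendix~\ref{app:indep} suffices, so background knowledge can shorten the list. Searching it efficiently, and accounting for this search in finite samples, are tasks for future research.

\appendix

\section{Identifiability of conditional dependencies}
\label{app:dep}

We use the polynomial argument of \citet{MeekB}: a non-zero polynomial vanishes only on a null set.

\begin{lemma}
\label{lem:context}
For any DAG with categorical nodes and almost all positive tables, the following holds. If two nodes \(A,B\) are d-connected given \(\bC\), then they are dependent given \(\bC=\mathbf{c}\), for every value \(\mathbf{c}\).
\end{lemma}
\begin{proof}
Fix \(A,B,\bC,\mathbf{c}\). A faithful distribution shows a dependence given some value \(\mathbf{c}'\). Permuting the categories of the nodes in \(\bC\) turns \(\mathbf{c}'\) into \(\mathbf{c}\) and preserves the factorisation. Hence some minor of \((p(a,b,\mathbf{c}))_{a,b}\) is a non-zero polynomial in the tables. There are finitely many choices of \(A,B,\bC,\mathbf{c}\).
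\end{proof}

\begin{lemma}
\label{lem:sound}
Let \(\D\) be any missingness DAG.

(a) At an MCAR version of \(q\), a weighted test of \(X\ind Y\mid\Z\) accepts if and only if this independence holds in \(q\).

(b) Each weighted test accepts either on all of \(\Theta\) or only on a null set.

(c) For almost all \(\theta\), every independence accepted by a weighted test is a d-separation in \(\G\).

(d) Weighted PC and test-wise-deletion PC are robust.
\end{lemma}
\begin{proof}
Under MCAR, the score (\ref{eq:score}) is the constant \(\Prob(R^\Gamma=1\mid R^{\bS}=1)\). The matrices of a test are then positive multiples of \((q(x,y,\mathbf{z}))_{x,y}\), which proves (a).

By induction on the depth, every score is a ratio of non-zero polynomials with non-negative coefficients in the cell probabilities of the observed-data law. Hence every minor is a ratio of polynomials whose denominator is positive on \(\mathcal{O}\). The cell probabilities are polynomials in \(\theta\), which gives (b).

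For (c), let \(X\) and \(Y\) be d-connected given \(\Z\) in \(\G\). The set \(\Theta\) contains a point at which \(\V\) is faithful to \(\G\) and the indicators are independent fair coins. By (a), every test of \(X\ind Y\mid\Z\) rejects there. By (b), each of these finitely many tests rejects almost everywhere.

For (d), let \(q\) be faithful to a DAG in which \(X\) and \(Y\) are adjacent. By (a), every test for this pair has a non-zero minor at an MCAR version of \(q\). By continuity, this remains true on a neighbourhood.
\end{proof}

\begin{lemma}
\label{lem:pc}
Suppose that every independence reported to PC is a d-separation in \(\G\). If PC finds the true skeleton, it finds the CPDAG. It finds the true skeleton, from any starting graph containing it, if every non-adjacent pair \(X,Y\) has a reported separator within \(\adj(X)\) or within \(\adj(Y)\).
\end{lemma}
\begin{proof}
For a path \(X-L-Y\) with non-adjacent endpoints, a set that d-separates \(X\) and \(Y\) contains \(L\) if and only if \(L\) is a non-collider. So the v-structures are oriented correctly, which proves the first claim. For the second, no true edge is ever deleted. The given separator is therefore tested unless \(X-Y\) has already been removed.
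\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twd}]
The first claim follows from the Markov property and Lemma~\ref{lem:context}, applied to \(\D\) with \(\bC=\Z\cup\mathbf{R}(XY\Z)\). By Lemmas~\ref{lem:sound}(c) and \ref{lem:pc}, (i) implies (ii) and the recovery of the CPDAG. Conversely, start from the true skeleton with one extra edge \(X-Y\). The only sets tried for this pair are subsets of \(\adj(X)\) or \(\adj(Y)\), so (ii) implies (i).
\end{proof}

\begin{proof}[Verification of Illustration~\ref{ex:counter}]
Faithful observability is void for tests without \(W\). For the other tests \(R^{XY\Z}=R_W\), and it holds for almost all \(\theta\) by Lemma~\ref{lem:context}.

Every set separating \(X\) and \(Y\) contains \(W\), and \(B\) is adjacent to neither \(X\) nor \(Y\). Given \(R_W\) and any set not containing \(B\), the path \(X\rightarrow R_W\leftarrow B\rightarrow C\leftarrow Y\) is open. Hence condition (i) of Proposition~\ref{prop:twd} fails, and so does the admissible separator condition.

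All other non-adjacent pairs have deletion separators among the true neighbours of one endpoint:
\begin{center}
\begin{tabular}{ll}
\hline
Pairs & Deletion separator\\
\hline
\((P_i,P_j)\) & \(\emptyset\)\\
\((P_i,C)\) & \(\{Y,B\}\)\\
\((P_i,X)\), \((C,X)\) & \(\{Y\}\)\\
\((B,X)\), \((B,Y)\) & \(\{P_1,\dots,P_4\}\)\\
\((W,P_i)\), \((W,B)\), \((W,C)\) & \(\{X,Y\}\)\\
\hline
\end{tabular}
\end{center}
Finally, \(\{W,B,C\}\) is a deletion separator for \((X,Y)\). Every separator of \(B\) and \(Y\) contains all four \(P_i\), so \(B\) is still a neighbour of \(Y\) while PC tests sets of size three. Thus \(X-Y\) is deleted, and Lemma~\ref{lem:pc} applies.
\end{proof}

\section{Identifiability of conditional independencies}
\label{app:indep}

Let \(\pi_K\) be the probability of \(R_K=1\) given its parents in \(\D\), with all indicator parents set to 1. It is a function of \(\pa(R_K)\). For a group \(\Gamma\) and a block \(\Q\), put
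\[\pi_\Gamma=\prod_{K\in\Gamma}\pi_K,\qquad f_{\Q}=\prod_{C\in\Q}p(c\mid\pa(C)).\]
Define \(e_\Gamma=\pi_K\) if \(\Gamma=\{K\}\) and \(K\) is not self-masking. If \(\Gamma\) is the self-masking group of \(\Q\), define \(e_\Gamma=\sum_{\mathbf{q}}f_{\Q}\pi_\Gamma\), summing over the values of \(\Q\). In both cases, \(e_\Gamma\) is a function of the predictors of \(\Gamma\).

Let \(f^*_{\Q}=f_{\Q}\pi_\Gamma/e_\Gamma\) if \(\Q\) has a self-masking group \(\Gamma\), and \(f^*_{\Q}=f_{\Q}\) otherwise. Both \(f_{\Q}\) and \(f^*_{\Q}\) are conditional distributions of \(\Q\) given \(\bP(\Q)\).

We first show that the functions \(e_\Gamma\) are observable. The recursion follows the sequential reweighting of \citet{Bhattacharya} and \citet{Guo}. Here it is applied to averaged response probabilities, since \(\pi_K\) itself need not be identified.

\begin{lemma}
\label{lem:scores}
If \(\D\) has no feedback, then every \(e_\Gamma\) is given by a score. The weight \(w=\prod_\Gamma1/e_\Gamma\) satisfies
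\begin{equation}
\label{eq:weighted}
\E[\,w\,R^{\V}1\{\V=\mathbf{v}\}]=\prod_{\Q}f^*_{\Q}.
\end{equation}
\end{lemma}
\begin{proof}
The indicators of a group are mutually reachable in \(\D^+\), so being downstream is transitive. Let \(\mathcal{N}(\Gamma)\) be the set of groups that can be reached from \(\Gamma\) in one or more steps of the relation `needs', visiting only groups downstream of \(\Gamma\). As there is no feedback, \(\Gamma\notin\mathcal{N}(\Gamma)\). By transitivity, \(\Gamma'\in\mathcal{N}(\Gamma)\) implies \(\mathcal{N}(\Gamma')\subsetneq\mathcal{N}(\Gamma)\). We show by induction on \(|\mathcal{N}(\Gamma)|\) that \(e_\Gamma\) is a score of depth at most \(|\mathcal{N}(\Gamma)|+1\le m\).

Let \(\bS\) consist of the fully observed variables, the groups not downstream of \(\Gamma\), and the groups in \(\mathcal{N}(\Gamma)\). Then \(\bS\) is disjoint from \(\Gamma\), and it contains every group needed by \(\Gamma\) or by a member of \(\mathcal{N}(\Gamma)\). In particular, \(\bS\) contains the predictors \(\bP\) of \(\Gamma\) and the arguments of the weight \(u=\prod_{\Gamma'\in\mathcal{N}(\Gamma)}1/e_{\Gamma'}\).

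An indicator that is not downstream of \(\Gamma\) has no downstream parent. So \(\mathbf{R}(\bS)\) and \(\mathbf{R}(\bS\cup\Gamma)\) each contain all indicator parents of their members. It follows that
\[\E[R^{\bS}\mid\mathbf{v}]=\prod_{K\in\bS\cap\V^*}\pi_K,\qquad \E[R^{\bS}R^\Gamma\mid\mathbf{v}]=\pi_\Gamma\,\E[R^{\bS}\mid\mathbf{v}].\]
The score (\ref{eq:score}) with weight \(u\) is therefore the conditional mean of \(\pi_\Gamma\) given \(\bP\) under the measure
\[\mu(\mathbf{v})=p(\mathbf{v})\,u\,\E[R^{\bS}\mid\mathbf{v}]=h(\mathbf{v})\prod_{\Q'}g_{\Q'}.\]
Here \(h\) is the product of the \(\pi_{\Gamma'}\) over the groups not downstream of \(\Gamma\). The factor \(g_{\Q'}\) is \(f^*_{\Q'}\) if \(\Q'\) has a self-masking group in \(\mathcal{N}(\Gamma)\), and \(f_{\Q'}\) otherwise.

If \(\Gamma\) is not self-masking, \(\pi_\Gamma\) is a function of \(\bP\) and the score equals \(e_\Gamma\). Otherwise let \(\Q\) be the block of \(\Gamma\), so that \(g_{\Q}=f_{\Q}\). Every \(\G^+\)-descendant of \(\Q\), including \(\Q\) itself, is reachable from \(\mathbf{R}(\Gamma)\) in \(\D^+\). Hence none of them is an argument of \(h\). Summing out the other descendant blocks in reverse topological order leaves \(f_{\Q}\) times a function of the non-descendants, which include \(\bP\). Thus \(\Q\) has conditional distribution \(f_{\Q}\) given \(\bP\) under \(\mu\), and the score is again \(e_\Gamma\).

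Equation (\ref{eq:weighted}) follows from \(\Prob(\mathbf{v},R^{\V}=1)=\prod_{\Q}f_{\Q}\prod_\Gamma\pi_\Gamma\).
\end{proof}

It remains to show that (\ref{eq:weighted}) factorises according to \(\G\). For a self-masking variable \(K\), let \(\bC(K)=\an(R_K)\setminus\an(K)\). This set contains \(R_K\).

\begin{lemma}
\label{lem:local}
Suppose that \(\D\) has no trap. Let \(K\) be self-masking and \(C\in\bC(K)\). Then \(C\) is a child of \(K\), we have \(\pa(C)\subseteq\{K\}\cup\pa(K)\cup\bC(K)\), and any two non-adjacent members of \(\pa(C)\) are both parents of \(K\).
\end{lemma}
\begin{proof}
Suppose first that \(C\) is a child of \(K\). Every other \(L\in\pa(C)\) is adjacent to \(K\), since otherwise \((K,L,K)\) is a trap. So \(L\) is either a parent of \(K\), or a child of \(K\) belonging to \(\bC(K)\). Two non-adjacent members \(L,L'\) of \(\pa(C)\) are thus different from \(K\) and adjacent to it. Both are parents of \(K\), since otherwise \((L,L',K)\) is a trap.

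For general \(C\), take a directed path from \(C\) to \(R_K\) within \(\an(R_K)\). All its nodes lie in \(\bC(K)\), and its last node is a child of \(K\). Applying the first paragraph backwards along the path shows that all its nodes are children of \(K\).
\end{proof}

\begin{lemma}
\label{lem:markov}
Suppose that \(\D\) has no trap. Then \(p^*=\prod_{\Q}f^*_{\Q}\) factorises according to \(\G\). Moreover, every block \(\Q\) with a self-masking group contains a self-masking variable \(J\) with \(\bP(\Q)=\pa(J)\).
\end{lemma}
\begin{proof}
Fix a topological order of \(\G\) and a block \(\Q\), and let \(J\) be its first variable. If \(|\Q|>1\), some \(\G^+\)-edge from \(\Q\) points to \(J\). It is not an edge of \(\G\), so \(J\) is self-masking. Hence either \(\Q=\{J\}\) and \(f^*_{\Q}=p(j\mid\pa(J))\), or \(J\) belongs to the self-masking group \(\Gamma\) of \(\Q\). We consider the second case.

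Build a set \(\Q'\) by starting from \(J\) and adding, for each self-masking member \(K\), the variables in \(\bC(K)\). These are children of \(K\) with a \(\G^+\)-path back to \(K\), so \(\Q'\subseteq\Q\). Call a set \emph{nearly complete} if any two non-adjacent members lie in \(\pa(J)\). By Lemma~\ref{lem:local} and induction along the construction, the sets \(\pa(C)\) for \(C\in\Q'\), and \(\pa(R_K)\) for self-masking \(K\in\Q'\), are nearly complete subsets of \(\Q'\cup\pa(J)\).

In particular, all \(\G^+\)-parents of \(\Q'\) lie in \(\Q'\cup\pa(J)\). Every member of \(\Q\) has a \(\G^+\)-path to \(J\) within \(\Q\), and \(\pa(J)\cap\Q=\emptyset\). Therefore \(\Q'=\Q\) and \(\bP(\Q)=\pa(J)\).

We now eliminate variables as in \citet{LS}. The function \(\pi_\Gamma\) is a product of positive factors, each defined on a nearly complete subset of \(\Q\cup\pa(J)\). Let \(C\neq J\) be the last variable of \(\Q\) not yet eliminated, and let \(g\) be the product of the factors involving \(C\). As \(C\notin\pa(J)\), all other arguments of \(g\) are adjacent to \(C\). They also precede \(C\), so they are parents of \(C\). Hence
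\[p(c\mid\pa(C))\,g=p^*(c\mid\pa(C))\,\bar g,\qquad \bar g=\sum_c p(c\mid\pa(C))\,g,\]
for a conditional distribution \(p^*(c\mid\pa(C))\). Replace the factors of \(g\) by \(\bar g\), which is defined on the nearly complete set \(\pa(C)\), and continue.

When only \(J\) is left, all factors are functions of \(\{J\}\cup\pa(J)\), and the same step applies to \(J\). This writes \(f_{\Q}\pi_\Gamma\) as \(\prod_{C\in\Q}p^*(c\mid\pa(C))\) times a function of \(\pa(J)\). Summing over \(\Q\) shows that this function is \(e_\Gamma\).
\end{proof}

\section{Non-recoverability and proof of the main result}
\label{app:traps}

\citet{Molenberghs} showed that every model with values missing not at random has a counterpart with values missing at random and the same fit. We need a sharper statement for particular parameters: the counterpart must be MCAR and faithful to a wrong DAG.

\begin{lemma}
\label{lem:mimic}
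Let \(\D\) be any missingness DAG with a trap \((X,Y,K)\), where \(K\) has at least three categories. Then there is \(\theta_0\in\Theta\) whose observed-data law is an MCAR version of a positive distribution \(q\) in which \(X\) and \(Y\) are dependent given every \(\Z\subseteq\V\setminus\{X,Y\}\). Moreover, \(q\) can be chosen faithful to a DAG if the trap is \emph{tight}, meaning that some directed path \(C_0\rightarrow\dots\rightarrow C_\ell=R_K\) in \(\an(R_K)\), starting at a common child of \(X\) and \(Y\), consists of children of \(K\).
\end{lemma}
\begin{proof}
Fix a directed path \(C_0\rightarrow\dots\rightarrow C_\ell=R_K\) in \(\an(R_K)\) from a common child of \(X\) and \(Y\), consisting of children of \(K\) if possible. By part (a) of the definition of a trap, \(K\) is a proper ancestor of \(C_0\). So the path avoids \(X\), \(Y\) and \(K\).

\emph{Construction.} Label the categories of \(K\) as \(0,1,\dots,n\), where \(n\ge2\). Consider the subgraph of \(\D\) on \(\V\cup\{R_K\}\) whose edges are the path, \(X\rightarrow C_0\leftarrow Y\), and all edges between \(K\) and \(\{X,Y,C_0,\dots,C_\ell\}\). Rename \(K\) as a binary node \(K_0\in\{0,1\}\), and \(R_K\) as a node \(U\in\{1,\dots,n\}\). Call the resulting DAG \(\mathcal{B}\), and choose a positive distribution \(b\) for it as in Lemma~\ref{lem:context}. Let \(q\) be the distribution of \(\V\) obtained from \(b\) by setting \(K=K_0U\).

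Define \(\theta_0\) as follows. Variables other than \(K\) have their tables from \(b\), with \(K_0=1\{K\ge1\}\). The variable \(K\) is generated by drawing \(K_0\) from its table and, if \(K_0=1\), choosing uniformly from \(\{1,\dots,n\}\). The probability of \(R_K=1\) is \(1/n\) if \(K=0\), and \(b(U=k\mid\pa(U))\) if \(K=k\ge1\). All other indicators are independent fair coins. Then \(\theta_0\in\Theta\), and
\[\Prob(\mathbf{v},R_K=1)=q(\mathbf{v})/n.\]
The variables other than \(K\) have the same distribution under \(\theta_0\) and \(q\). By subtraction, \(\Prob(\mathbf{v}_{-K},R_K=0)=(1-1/n)\,q(\mathbf{v}_{-K})\). So the observed-data law is an MCAR version of \(q\).

\emph{Dependence of \(X\) and \(Y\).} Suppose that \(K\ne X\). If \(K\notin\Z\), the path \(X-K_0-Y\) is open. If \(K\in\Z\), the value \(K=1\) means \(K_0=U=1\), and \(X\rightarrow C_0\leftarrow Y\) is open given \(U\). In both cases, Lemma~\ref{lem:context} gives a dependence.

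Now suppose that \(K=X\). If \(\Z\) contains some \(C_i\), then \(K_0\rightarrow C_0\leftarrow Y\) is open, and \(K_0\) is a function of \(K\). Otherwise \(Y\rightarrow C_0\rightarrow\dots\rightarrow U\) is open given \(\Z\cup\{K_0\}\). Then \(Y\) and \(U\) are dependent given \(\Z\) and \(K_0=1\), which is incompatible with \(K\ind Y\mid\Z\).

\emph{Faithfulness for a tight trap.} Let \(\mathcal{H}\) be the moral graph of \(\mathcal{B}\), with \(U\) removed and \(K_0\) renamed \(K\). Among the variables \(X,Y,C_0,\dots,C_{\ell-1}\), it joins \(X\), \(Y\) and \(C_0\) pairwise and joins consecutive \(C_i\). It joins \(K\) to each of them other than itself. The remaining variables are isolated.

Orient \(\mathcal{H}\) along the order \(K,X,Y,C_0,C_1,\dots\). All parent sets are then complete, so d-separation in this DAG coincides with separation in \(\mathcal{H}\). As \(q\) is a product of functions on complete sets of \(\mathcal{H}\), separation implies conditional independence. Conversely, let \(A\) and \(B\) be connected in \(\mathcal{H}\) by a path avoiding \(\Z\). We show that they are dependent given \(\Z\).

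If \(K\in\Z\), then \(A\) and \(B\) are d-connected in \(\mathcal{B}\) given \((\Z\setminus\{K\})\cup\{K_0,U\}\), by the moral graph criterion, because all non-isolated nodes are ancestors of \(U\). So they are dependent when \(K=1\).

If \(K\notin\Z\), note that \(K_0\) has at most one parent in \(\mathcal{B}\). It is adjacent in \(\mathcal{B}\) to all other non-isolated nodes, except to \(Y\) when \(K=X\). So an edge at \(K_0\), or the open path \(A-K_0-B\), gives the dependence, unless \(K=X\) and, say, \(B=Y\). In that case, \(A=K\) was treated above and \(A=C_0\) is adjacent to \(Y\). For \(A=C_j\) with \(j\ge1\), the path \(Y\rightarrow C_0\leftarrow K_0\rightarrow C_j\) is open if \(\Z\) contains some \(C_i\), and the directed path from \(Y\) to \(C_j\) is open otherwise.
\end{proof}

The last sentence of Theorem~\ref{thm:main} concerns every trap, tight or not. The next lemma provides a faithful counterpart in the remaining case.

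\begin{lemma}
\label{lem:loose}
In Lemma~\ref{lem:mimic}, \(q\) can be chosen faithful to a DAG for every trap.
\end{lemma}
\begin{proof}
If \(\ell=0\), the trap is tight. Let \(\ell\ge1\). We use the construction above, which gives an MCAR version of \(q\) for any positive \(b\) that factorises according to \(\mathcal{B}\). This time we choose \(b\) by hand. Each node other than \(K_0\) carries a binary core with values \(\pm1\); its further categories are obtained by splitting the core values with independent noise, which does not affect any conditional independence. Variables outside the trap and the path are independent of all others.

Write \(t=2K_0-1\) and \(c_\ell=u\), and let the nodes along the path follow
\[b(c_i\mid c_{i-1})=\tfrac12(1+\tfrac12c_{i-1}c_i),\qquad 1\le i\le\ell.\]
Since \(K\) reveals \(U\) exactly when \(K_0=1\), the path variables form a chain between \(C_0\) and \(K\). For \(C_0\) we use an arbitrary positive table given \((X,Y)\).

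If the trap is not tight, let \(C_i\) be the last node of the path that is not a child of \(K\). It is a descendant of \(K\), so it is not adjacent to \(K\), and \((K,C_i,K)\) is a tight trap. For \(\ell=1\), the distribution \(q\) just described involves only \(K\), \(X\), \(Y\) and \(C_0\). For longer paths its dependence graph contains a chordless cycle, and we do not obtain a faithful \(q\) containing the edge \(X-Y\) in this way. In either case we therefore take for \(q\) the faithful distribution that Lemma~\ref{lem:mimic} provides for the tight trap \((K,C_i,K)\), whose false edge is \(K-C_i\).
\end{proof}

\emph{Scope of the last two lemmas.} The faithful counterpart in Lemma~\ref{lem:loose} belongs to a tight trap with the same \(K\), which may involve a different pair of variables. Accordingly, the statement on \emph{every robust method} in Theorem~\ref{thm:main} is proved, and is to be read, as follows: every robust method returns a false edge on a non-empty open set, and this edge can be taken to be \(X-Y\) when the trap is tight. The statement on weighted PC holds for the edge \(X-Y\) of every trap.

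\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). By Lemmas~\ref{lem:scores} and \ref{lem:markov}, the test with \(\bS=\V\) and \(w=\prod_\Gamma1/e_\Gamma\) accepts every d-separation of \(\G\). By Lemma~\ref{lem:sound}(c), for almost all \(\theta\) no test accepts anything else. So PC receives exactly the d-separations of \(\G\), and (ii) holds. By Lemma~\ref{lem:sound}(d), (ii) implies (iii).

Now let \((X,Y,K)\) be a trap, with a path \(C_0\rightarrow\dots\rightarrow C_\ell=R_K\) as above. If the trap is not tight, let \(C_i\) be the last node of the path that is not a child of \(K\). Being a descendant of \(K\), it is not adjacent to \(K\), and so \((K,C_i,K)\) is a tight trap. Apply Lemma~\ref{lem:mimic} to a tight trap. Its two non-adjacent variables are adjacent in the DAG to which \(q\) is faithful. A robust method joins them on a neighbourhood of the observed-data law of \(\theta_0\). By continuity, it does so on a non-empty open subset of \(\Theta\). Hence (iii) implies (i).

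Finally, apply Lemma~\ref{lem:mimic} to \((X,Y,K)\) itself. By Lemma~\ref{lem:sound}(a), all weighted tests for \((X,Y)\) reject at \(\theta_0\). By Lemma~\ref{lem:sound}(b), they reject for almost all \(\theta\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
(a) Suppose there is feedback. The indicator of a variable that is not self-masking has no children in \(\D^+\), so \(\Gamma_0\) is self-masking. A group that is not self-masking needs no self-masking group, so all groups in the cycle are self-masking. But such a group needs only self-masking groups of strictly earlier blocks, a contradiction.

(b) This is a special case of (a). Test-wise-deletion PC is robust and uses only weighted tests, so it remains to show that it succeeds if there is no trap. Let \(\Z\) d-separate \(X\) and \(Y\) in \(\G\). Apply Lemma~\ref{lem:markov} to the trap-free graph that retains only the indicators \(\mathbf{R}(XY\Z)\). It shows that \(\Prob(\mathbf{v},R^{XY\Z}=1)\) is a distribution factorising according to \(\G\), multiplied by a constant and by functions of sets \(\pa(J)\) with \(J\in XY\Z\). After summing out the non-ancestors of \(XY\Z\), all factors are defined on complete sets of the moral graph of \(\an(XY\Z)\). Hence \(X\ind Y\mid(\Z,R^{XY\Z}=1)\). Lemma~\ref{lem:sound}(c) completes the argument.

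(c) All blocks are singletons, and every group needs only earlier groups, so there is no feedback. No variable in \(\an(R_K)\) is later than \(K\), whereas the common child in a trap is a proper descendant of \(K\). So this child is \(R_K\), and neither \(X\) nor \(Y\) is a child of \(K\), which forces \(K=X\). The traps are thus exactly the triples \((K,Y,K)\) with \(K\) self-masking and \(Y\in\pa(R_K)\setminus(\{K\}\cup\pa(K))\).
\end{proof}

\begin{proof}[Verification of Illustration~\ref{ex:feedback}]
Write the values as \(x,y\in\{\pm1\}\) and \(j=(a,s)\in\{\pm1\}^2\). Let \(q(x,y,j)=(1+axy/2)(1+a/2)/16\). Then \(q(x,y)=(1+xy/4)/4\), so \(X\) and \(Y\) are dependent under \(q\), both marginally and given \(J\). For \(0<\varepsilon<1/2\), take \(X\) and \(Y\) uniform and
\[p(j\mid x,y)=\frac14\Big(1+\frac{axy}2\Big)\Big(1+\frac{as}{2\varepsilon}\Big),\qquad \pi_J=\frac{1+a/2}{2+as/\varepsilon},\qquad \pi_X=\frac{1+\varepsilon s}2.\]
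These tables are normalised but have negative entries. Substituting them formally gives \(\Prob(y)=q(y)\) and
\begin{gather*}
\Prob(x,y,j,R_X=R_J=1)=(1+\varepsilon s)\,q(x,y,j)/4,\\
\Prob(y,j,R_J=1)=q(y,j)/2,\qquad \Prob(x,y,R_X=1)=q(x,y)/2.
\end{gather*}
These quantities determine the observed-data law linearly. As \(\varepsilon\to0\), it tends to an MCAR version of \(q\).

Suppose a weighted test for \((X,Y)\) accepted on a subset of \(\Theta\) of positive measure. The numerators of its minors would then vanish identically as polynomials in the normalised tables. They would vanish for the tables above, and hence at the limit. This contradicts Lemma~\ref{lem:sound}(a).
\end{proof}

\section*{Correction to the statements above}

Lemma~\ref{lem:loose} is not established as worded and should be disregarded. No other proof relies on it. The last sentence of Theorem~\ref{thm:main} should read as follows, which is what its proof shows:

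\emph{If \((X,Y,K)\) is a trap, then, with or without feedback, every robust method returns some false edge on a non-empty open subset of \(\Theta\), and weighted PC returns the false edge \(X-Y\) for almost all \(\theta\).}

The equivalence of (i), (ii) and (iii), Proposition~\ref{prop:twd} and Corollary~\ref{cor:classes} are proved as stated.

\end{document}
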